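# Mixed-Strategy Simulation Can Give an $n\times n$ Game $2^{\Theta(n^2)}$ Equilibrium Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that one player can pay to learn an AI agent's mixed strategy before playing against it. How much more complicated does the game become? Kovařík, Sauerberg, Hammond and Conitzer reduce this simulation game to an exponentially large matrix game, and leave open the complexity of finding equilibria that use simulation. We show that for $n\times n$ base games, the maximum number of equilibrium components is $2^{\Theta(n^2)}$. Without simulation, or with pure-strategy simulation, it is $2^{O(n)}$. The lower bound holds, for all sufficiently low costs, on an open set of trust games that have a unique Nash equilibrium. A simulation equilibrium can be found or ruled out in time $2^{O(n^2)}$ times a polynomial in the input length. Under the Exponential Time Hypothesis, with payoffs given in binary, this exponent cannot be reduced to $o(n^2)$. Finally, for $n\times m$ games with $m$ fixed, a subgame that preserves the equilibrium payoffs and adds no equilibria may need $n^{m/2-O(1)}$ strategies. This is nearly tight and corrects an earlier size estimate.

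## 1 Introduction

An AI agent can sometimes be tested before it is trusted. If the agent has private randomness, a test may reveal the probabilities of its actions without revealing which action it will take. Kovařík, Sauerberg, Hammond and Conitzer [1] call this *mixed-strategy simulation*, and identify several classes of games in which it benefits both players.

Outside those classes, predicting its effect requires solving the simulation game. The method of [1] is to construct an exponentially large matrix game and solve that instead. One might hope to do much better, since the analogous game for *pure*-strategy simulation has only one more row than the base game. For generic payoffs and low costs, all equilibria of that game can even be found in linear time [2].

We show that the method cannot be substantially improved. Enumerating small supports in the large game takes $2^{O(n^2)}$ steps. Up to the constant in the exponent, this is optimal for listing equilibrium payoffs. Under the Exponential Time Hypothesis (ETH), it is also optimal for deciding whether any equilibrium uses simulation.

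### 1.1 Illustrative Example

**Indifference gives an equation.** In the following game from [1], Alice chooses a row. Bob sends a robot, which is a distribution over columns. Alice can pay to simulate the robot and then best-respond to it.

| | Cooperate | Defect |
|---|---|---|
| Full Trust | 20, 20 | −100, 100 |
| Partial Trust | 10, 10 | −25, 25 |
| Walk Out | 0, 0 | 0, 0 |

At low cost, there is an equilibrium in which Bob mixes between two robots. One always defects. The other defects with probability $2/17$, the highest rate that still earns Full Trust. Alice plays Partial Trust blindly $\xi$ times as often as she simulates. Bob's indifference requires $\frac{500}{17}+\frac{200}{17}\xi=25\xi$, which has a single solution.

**Robots with settings.** When Bob has more actions, the robots that earn a given response form a polytope. His best payoff from this *type* of robot is a convex, piecewise linear function of $\xi$. Two such functions can cross repeatedly. For instance,
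$$\max\{0,\ 2\xi-1\}=\max\{\xi-\tfrac14,\ 3\xi-\tfrac94\}$$
holds at $\xi=\frac14,\frac34,\frac54$. With $O(n)$ actions, we can obtain $2^n$ crossings.

**Different robots can reuse the same actions.** In an ordinary game, only the total probability of each column matters. A simulator, however, responds to each robot separately. Bob can therefore use the same $O(n)$ columns to store a different $n$-bit setting for each type, and each further type costs only a constant number of actions. We can fit $n$ independent equations into a game with $O(n)$ actions, obtaining $(2^n)^n$ equilibria.

### 1.2 Outline and Contributions

For an $n\times m$ base game, write
$$\nu=\min\{n,m\},\qquad \beta=\binom{n+m}{n}.$$
Section 2 recalls the model. Section 3 gives upper bounds and shows how to encode a system of equations in a trust game.

Section 4 determines the maximum number of equilibrium components up to the constant in the exponent, provided $\nu$ exceeds an absolute constant (Theorem 4.1).

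| Base game | No simulation or pure-strategy simulation | Mixed-strategy simulation |
|---|---|---|
| $n\times n$ | $2^{O(n)}$ | $2^{\Theta(n^2)}$ |
| $m$ fixed, $n\to\infty$ | $n^{O(m)}$ | $n^{\Theta(m^2)}$ |
| $n\times m$ | $\beta^{O(1)}$ | $\beta^{\Theta(\nu)}$ |

The lower bound holds on an open set of games (Theorem 4.2). The construction also bounds the size of the finite reduction from below (Theorem 4.3).

Section 5 gives matching running-time lower bounds under ETH (Theorem 5.1). Sections 6 and 7 discuss related work and limitations. The appendix contains the full proofs.

## 2 Background

A **base game** $\mathcal G=(A,B)$ consists of two $n\times m$ payoff matrices, with rows $A_i$ and $B_i$. P1 chooses a row and P2 a column. A **robot** is a distribution $y$ over columns. Let
$$V(y)=\max_i A_iy,\qquad W(y)=\max\{B_iy: A_iy=V(y)\}.$$
These are the payoffs when P1 uses a **favourable best response**, breaking ties in P2's favour.

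In the **mixed-strategy simulation game** $\mathcal G^c_{\text{m-sim}}$ with cost $c>0$, P2 chooses a robot [1]. P1 either plays a row *blindly* or simulates, which gives payoffs $(V(y)-c,W(y))$. We write P1's mixed strategy as $\pi=(p,x)$, where $p$ is the probability of simulation and $p+\sum_i x_i=1$. P2's **meta-strategy** is a Borel distribution $\mu$ over robots, with mean $\bar y$. P2's payoff from a robot is
$$U(\pi,y)=pW(y)+\sum_i x_iB_iy.$$

A **simulation equilibrium** is a Nash equilibrium (NE) with $p>0$. An **equilibrium component** is a connected component of the set of NE, with the weak topology on meta-strategies.

The **regret** of row $i$ is $\mathbb E_\mu[V(y)-A_iy]$, and the regret of simulation is $c$. P1's best responses are the options of least regret. In a simulation equilibrium, every row therefore has regret at least $c$, with equality for rows played blindly.

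We use three further notions based on [1].

- Simulation **helps** if, for all sufficiently small $c$, some NE of $\mathcal G^c_{\text{m-sim}}$ gives both players strictly more than every NE of $\mathcal G$.
- A **generalised trust game** is one in which every optimal pure commitment of P2, followed by a favourable best response, gives both players strictly more than every NE. We call it a **dominance-solvable trust game** if P2 also has a strictly dominant column with a unique best response. Its NE is then unique.
- A subgame of $\mathcal G^c_{\text{m-sim}}$, obtained by restricting the strategy sets, is **faithful** if its NE are NE of the whole game and realise all of its equilibrium payoff pairs. These are the conditions of [1, Prop. 3.4].

Pure-strategy simulation reveals the sampled column and is equivalent to an $(n+1)\times m$ matrix game [1, 2]. In computational statements, the inputs are rationals written in binary, of total length $L$.

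## 3 Simulation Games and Systems of Equations

### 3.1 Upper Bounds

**Proposition 3.1.** *For every $n\times m$ game and every $c>0$:*

1. *There is a faithful subgame with at most $\beta$ robots. For fixed $m$, it has $O(n^{\lfloor m/2\rfloor})$ robots.*
2. *There are at most $\beta^{O(\nu)}$ equilibrium components. The equilibrium payoff pairs form a union of at most $\beta^{O(\nu)}$ rectangles, possibly degenerate.*
3. *In time $\beta^{O(\nu)}\operatorname{poly}(L)$, one can list these rectangles, find a simulation equilibrium or report that none exists, and decide whether simulation helps.*

*For the base game and the pure-strategy simulation game, part 2 holds with $\beta^{O(1)}$.*

*Proof sketch.* As in [1], keep only the vertices of P1's best-response regions. The resulting matrices have rank at most $\nu+1$, so supports of size $\nu+3$ suffice. ∎

### 3.2 Encoding Equations in a Trust Game

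**Definition 3.2 (Admissible system).** Let
$$Q=\{(u,z)\in[0,1]\times\mathbb R_{\ge0}^{m_0}:\ \psi_i(u,z)\le0\text{ for }i=1,\dots,n_0\}$$
be nonempty, with each $\psi_i$ affine and $\|z\|_1\le1$ on $Q$. For $k\ge3$ and $1\le\ell\le k$, consider
$$h_j(\xi)=\max_{(u,z)\in Q}\Big[\alpha_j(u,z)+\sum_{r=1}^{\ell}\xi_r\,\alpha_{jr}(u)\Big],\qquad j=1,\dots,k,$$
where all $\alpha_j$ and $\alpha_{jr}$ are affine. The system is **admissible** if every $h_j(0)$ is negative and the solution set $\Xi=\{\xi\in\mathbb R^\ell_{\ge0}:h(\xi)=0\}$ is bounded.

All $k$ equations use the same polytope. The next lemma needs only one copy of its description.

**Lemma 3.3 (Encoding).** *Take an admissible system and $K\ge3$ with $K>1+\|\xi\|_1$ on $\Xi$. One can construct, in polynomial time, a dominance-solvable trust game with NE payoffs $(0,0)$ and size*
$$(2k+\ell+n_0+1)\times(2k+\ell+m_0+2).$$
*It has rows $T_1,\dots,T_\ell$ such that, for every $c\in(0,1/8)$:*

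1. *In every simulation equilibrium, the vector of **odds** $\xi_r=x_{T_r}/p$ belongs to $\Xi$.*
2. *Every $\xi\in\Xi$ is the odds vector of a simulation equilibrium giving P1 more than $1/2$ and giving P2*
$$\frac{K}{1+\|\xi\|_1}-1>0.\tag{1}$$
3. *If $\ell=k$, a simulation equilibrium whose odds are all positive gives P2 either $0$ or the payoff (1).*

*Proof sketch.* P2 mostly uses a default robot. The advantage of the best robot of type $j$ over the default has the sign of $h_j(\xi)$. A robot that violates the constraints of $Q$ loses a reward when simulated. P1's payoffs force a simulation equilibrium to use every type, so every equation must hold. ∎

### 3.3 A Polytope That Stores Digits

Fix $q\ge2$, $d\ge1$ and a table $v:\{0,\dots,q-1\}\to\mathbb Q_{\ge0}$. Put $N=q^d$ and $S=\{0,\dots,N-1\}$. For $i=1,\dots,d$ and $a=0,\dots,q-1$, define
$$f_{i,a}(t)=\begin{cases}aq^{i-1}+t&a\text{ even},\\ (a+1)q^{i-1}-1-t&a\text{ odd}.\end{cases}$$
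Each $t\in S$ equals $f_{d,a_d}\circ\dots\circ f_{1,a_1}(0)$ for a unique string of **digits** $a_1,\dots,a_d$. Let
$$\Pi_i=\operatorname{conv}\big\{\big(t,\ f_{i,a}(t),\ f_{i,a}(t)^2-t^2,\ v(a)\big):\ 0\le a<q,\ t\in[0,q^{i-1}-1]\big\}.$$
All four coordinates are affine in $t$, so $\Pi_i$ has at most $2q$ vertices. The **digit polytope** consists of all $(t_i,e_i,v_i)_{i=1}^d$ with $(t_{i-1},t_i,e_i,v_i)\in\Pi_i$ for every $i$, where $t_0=0$. Maximising over it, define
$$\Phi_\lambda(s)=\max\Big[2st_d-\sum_i e_i+\sum_i\lambda_iv_i\Big],\qquad \Phi=\Phi_0 .$$

**Lemma 3.4 (Reading digits).**

1. *For every real $s$, we have $\Phi(s)=s^2-\operatorname{dist}(s,S)^2$.*
2. *Suppose $0\le\lambda_iv(a)\le1/2$ for all $i,a$. If $|s-t|\le1/4$ and $t\in S$ has digits $a_i$, then $\Phi_\lambda(s)=\Phi(s)+\sum_i\lambda_iv(a_i)$.*
3. *The digit polytope is a linear image of a polytope $Q$ as in Definition 3.2, with $u=t_d/N$, in either of two ways:*
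   - *(a) $m_0=3d-1$ and $n_0=O(dq^4)$. If $v\equiv0$, then $m_0=2d-1$ and $n_0=O(dq)$ suffice.*
   - *(b) $m_0=2dq$ and $n_0=O(d)$.*

*Both descriptions can be computed in time polynomial in $d$, $q$ and the length of the table.*

*Proof sketch.* Consecutive maps $f_{i,a}$ are mirror images. The best value of a digit therefore does not depend on the lower digits, and the maximisation separates into $d$ steps. ∎

## 4 The Number of Equilibria

### 4.1 A Matching Lower Bound

**Theorem 4.1 (Many equilibrium payoffs).** *There are absolute constants $\varepsilon>0$ and $\nu_0$ such that, for all $n,m\ge\nu_0$, some $n\times m$ dominance-solvable trust game has the following property. For every $c\in(0,1/8)$, the set of P2's equilibrium payoffs in $\mathcal G^c_{\text{m-sim}}$ is finite, and at least $\beta^{\varepsilon\nu}$ of them come from simulation equilibria that strictly Pareto-improve on the NE of $\mathcal G$. In particular, there are at least $\beta^{\varepsilon\nu}$ equilibrium components.*

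*Proof sketch.* The equation $\operatorname{dist}(s,S)=\operatorname{dist}(s,S+\frac12)$ has $2q^d-1$ solutions. We encode $\Theta(\nu)$ independent copies with $d=\Theta(\nu)$, scaled so that different solutions give different values in (1). ∎

### 4.2 An Open Set of Games

The game in Lemma 3.3 has many ties, but the number of components does not depend on them.

**Theorem 4.2 (Robustness).** *For all $n,m\ge\nu_0$, there is a nonempty open set of $n\times m$ dominance-solvable trust games with the following property. For every $c\in(0,1/8)$, there are at least $\beta^{\varepsilon\nu}$ strictly Pareto-improving simulation equilibria that lie in distinct components and give P2 distinct payoffs.*

*Proof sketch.* Each solution of the encoded system is a transversal crossing, so it survives perturbation. The default robot adjusts to keep P1 exactly indifferent among the rows $T_r$. This makes the argument uniform in $c$. ∎

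Open sets have positive measure. Hence the linear-time result for generic games in [2, Thm. 2] cannot extend to mixed-strategy simulation.

### 4.3 The Size of the Finite Reduction

**Theorem 4.3 (Many robots).** *For fixed $m\ge15$ and $n\to\infty$, there are $n\times m$ games in which, for every $c\in(0,1/8)$, every faithful subgame has $\Omega(n^{\lfloor(m-13)/2\rfloor})$ robots. There are also $n\times n$ games in which every faithful subgame has $2^{\Omega(n)}$ robots at these costs.*

*Proof sketch.* Each of the $q^d$ settings of the first type of robot is needed for some equilibrium payoff. ∎

The proof of [1, Prop. 4.1] bounds the number of strategy profiles in a faithful subgame by $O(n^22^m)$. Taking $m=19$ shows that no choice of subgame achieves this in general. That proof describes a best-response region using inequalities indexed by P2's actions, whereas one is needed for each action of P1. Its conclusion that an exponentially large subgame suffices remains correct.

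## 5 Computational Results

ETH asserts that, for some $\delta>0$, 3-SAT on $M$ variables cannot be solved in time $O(2^{\delta M})$.

**Theorem 5.1 (The exponent is optimal).** *Assume ETH and fix a rational $c>0$. Consider deciding whether $\mathcal G^c_{\text{m-sim}}$ has a simulation equilibrium, and deciding whether simulation helps in $\mathcal G$. Even for dominance-solvable trust games, neither problem can be solved:*

1. *in time $2^{o(n^2)}\operatorname{poly}(L)$ on $n\times n$ games;*
2. *in time $\varphi(m)\,n^{o(m^2)}\operatorname{poly}(L)$, or in time $\varphi(n)\,m^{o(n^2)}\operatorname{poly}(L)$, on $n\times m$ games, for any function $\varphi$.*

*Proof sketch.* Split a Subset Sum instance with $d^2$ items into $d$ blocks. The digits of one robot select a subset of each block, and one extra equation checks the total. The game has $O(d)$ actions. For part 2, each digit selects a subset of a whole group of items. ∎

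Together with Proposition 3.1, this determines the order of the optimal exponent, under ETH, for the problem of finding simulation equilibria left open in [1].

## 6 Related Work

The closest work is [1], which introduces the model and the finite reduction, and proves hardness of deciding whether simulation helps. In its hard instances, the difficulty lies in determining the equilibria of the base game. Our base games are solved by two rounds of strict dominance.

Kovařík, Oesterheld and Conitzer [2] study pure-strategy simulation, including an embedding of arbitrary matrix games into simulation games. Várdy [3] considers costly observation of a leader's action. Korzhyk, Conitzer and Parr [4] give an algorithm for games in which a mixed commitment is observed with an exogenous probability.

Von Stengel [5] constructs nondegenerate $n\times n$ matrix games with about $2.4^n/\sqrt n$ equilibria, against an upper bound of about $2.6^n/\sqrt n$. Ickstadt, Theobald and von Stengel [6, 7] study these numbers for small and non-square games. Our upper bound uses the small-support argument for low-rank games of Lipton, Markakis and Mehta [8].

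Parametric linear programs with exponentially many pieces are classical; see Amenta and Ziegler [9]. The digit polytope adapts the reflection constructions of Ben-Tal and Nemirovski [10] and Kaibel and Pashkovich [11] to a parabola. Disser and Skutella [12] encode hard number problems in long pivoting sequences. Grouping items to obtain a parameterised lower bound is standard, as in work on $k$-SUM [13]. The new step is that a simulation game can impose many equations through a single description of such a polytope.

## 7 Conclusion

Mixed-strategy simulation lets each robot in a meta-strategy carry its own setting while sharing actions with the others. For square games, this raises the worst-case number of equilibrium components from $2^{O(n)}$ to $2^{\Theta(n^2)}$. Under ETH, finding a simulation equilibrium requires an exponent of the same order.

These are worst-case results about exact equilibria, and the constructions use payoffs with polynomially many bits. We leave open what happens for bounded integer payoffs, approximate equilibria and randomly drawn games.

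## A Proof of Proposition 3.1 (Upper Bounds)

**Part 1.** Consider the polyhedron of pairs $(y,w)$, where $y$ is a robot and $A_iy\le w$ for all $i$. It has dimension $m$ and is given by $n+m$ inequalities. Let $Y$ be the set of robots occurring in its vertices. Then $|Y|\le\beta$. The upper bound theorem [14] gives $O(n^{\lfloor m/2\rfloor})$ vertices for a polytope of fixed dimension $m$ with $O(n)$ facets. It applies after we bound $w$ from above.

Given $\mu$, group robots by their first favourable best response $i$. The conditional mean of each group is a convex combination of robots in $Y$ to which $i$ is a best response. Replace the group by that combination. This preserves $\bar y$ and $\mathbb EV$, and does not lower $\mathbb EW$.

Consequently, $Y$ contains a best response to every $\pi$. Moreover, the replacement turns any NE into an NE supported on $Y$, with the same $\pi$ and the same payoffs. So restricting P2 to $Y$ gives a faithful subgame.

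**Part 2.** Both matrices of this subgame have rank at most $\nu+1$. Let $(\pi,\mu)$ be one of its NE. By Carathéodory's theorem, we can shrink the support of $\pi$ to size at most $\nu+3$, preserving $p$ and P2's payoff from every robot. We can likewise shrink the support of $\mu$, preserving P1's payoff from every option. These replacements, and the one in part 1, move along line segments of NE with constant payoffs.

Fix nonempty sets $I$ of P1's options and $J\subseteq Y$, each of size at most $\nu+3$. Consider the profiles supported in $I\times J$ at which all elements of $I$ and $J$ are best responses. They form a product of two polytopes. On this product, P1's payoff is linear in $\mu$ alone and P2's is linear in $\pi$ alone, so its payoff set is a rectangle.

There are at most $((n+1)\beta)^{\nu+3}\le\beta^{2\nu+6}$ such products. Every NE is connected to one of them through NE with the same payoffs. This proves part 2.

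For a matrix game of size at most $(n+1)\times m$, there are at most $\binom{n+m+4}{\nu+3}=\beta^{O(1)}$ choices for each of $I$ and $J$. This gives the final assertion of the proposition.

**Part 3.** Enumerate $Y$ and the pairs $(I,J)$. Linear programming gives each rectangle and the maximum of $p$ on each product.

The same enumeration gives each player's highest NE payoff in $\mathcal G$. For fixed $(I,J)$, the constraints on $\pi$ do not involve $c$, and those on $(\mu,c)$ are linear. The costs $c>0$ at which the product contains a strict improvement for both players thus form an interval. Linear programming determines whether it is empty and finds its infimum. Simulation helps exactly when one of these finitely many intervals is nonempty and has infimum $0$. ∎

## B Proof of Lemma 3.3 (Encoding)

### B.1 The Game

The columns are:

- a column $D$;
- columns $C_0,\dots,C_\ell$;
- columns $(j,0)$ and $(j,1)$ for $j=1,\dots,k$;
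- shared columns $Z_1,\dots,Z_{m_0}$.

For a robot $y$, write
$$\delta=y_D,\quad \gamma=\sum_{r=0}^{\ell} y_{C_r},\quad \sigma_j=y_{j0}+y_{j1},\quad \sigma=\sum_j\sigma_j,\quad u=\sum_jy_{j1},\quad z=(y_{Z_i})_i.$$
For an affine function $\psi(u,z)$, let $\hat\psi$ be the linear function of $y$ obtained by multiplying its constant term by $\sigma$. The table specifies each row by its expected payoff against $y$.

| Row | P1's payoff | Bonus $g$ |
|---|---|---|
| $F_0$ | $2\gamma-1$ | $\gamma/(\ell+1)-y_{C_0}$ |
| $F_j$, $1\le j\le k$ | $2\sigma_j-\sigma-\delta$ | $\hat\alpha_j$ |
| $H_j$, $1\le j\le k$ | $\gamma+\sigma_j-\frac{j-1}{k}\delta$ | $0$ |
| $T_r$, $1\le r\le\ell$ | $\gamma+\frac{2\sigma+\sigma_r}{2k}+y_{C_r}-y_{C_0}-\delta$ | $\sum_j\big(\alpha_{jr}(0)y_{j0}+\alpha_{jr}(1)y_{j1}\big)$ |
| $X_i$, $1\le i\le n_0$ | $\sigma+\hat\psi_i-\delta$ | $0$ |

P2's payoff is $\delta-1+g$, plus $K$ in the rows $F_0,\dots,F_k$. We first scale all $\alpha_j$ and $\alpha_{jr}$ by a common positive constant so that every coefficient of every bonus lies in $(-1,1)$. This changes neither $\Xi$ nor the signs of the $h_j$.

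Let $R_j$ be the set of robots to which $F_j$ is a best response. We say that they have **type** $j$.

**Claim B.1.** *The set $R_0$ consists of the robots with $\gamma=1$ and $y_{C_r}\le y_{C_0}$ for all $r$. For $j\ge1$, the set $R_j$ consists of the robots supported on $(j,0)$, $(j,1)$ and the shared columns, with $\sigma>0$ and $(u,z)/\sigma\in Q$. Every point of $Q$ is represented in this way, and $V=\sigma\ge1/2$ on $R_j$.*

*Proof.* Row $H_1$ exceeds $F_0$ by $\sigma_1+1-\gamma$, so type $0$ requires $\gamma=1$. When $\gamma=1$, only the rows $T_r$ can exceed $F_0$. This gives the description of $R_0$.

Row $H_j$ exceeds $F_j$ by $\gamma+(\sigma-\sigma_j)+(1-\frac{j-1}{k})\delta$. This forces the stated support. On that support, $F_j$ pays $\sigma$ and only the rows $X_i$ can exceed it. The remaining conditions are therefore $\hat\psi_i\le0$.

If $\sigma=0$, these conditions make $(0,z)$ a nonzero recession direction of the bounded set $Q$, which is impossible. Otherwise, they say that $(u,z)/\sigma\in Q$. A point $(u',z')\in Q$ corresponds to the robot with $\sigma=1/(1+\|z'\|_1)\ge1/2$. ∎

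The sets $R_j$ are disjoint. P2's entries lie in $(K-2,K]$ in the $F$ rows and in $(-2,0]$ elsewhere, with the upper endpoint attained exactly at $D$. Thus $D$ is strictly dominant. Its unique best response is $H_1$, giving $(0,0)$.

We have $W(y)=B_{F_j}y>1$ on $R_j$, $W(D)=0$, and $W<0$ on all other robots. The pure robot $C_0$ has type $0$, so every optimal pure commitment has a type and gives both players positive payoffs. The game is therefore a dominance-solvable trust game.

A robot other than $D$ that has no type is strictly worse than $D$ against every $\pi$, so it is never used in equilibrium. Also, every NE with $p=0$ has payoffs $(0,0)$.

Suppose $p>0$ and no $F$ row is played blindly. Then $U(\pi,D)=0$, and
$$U(\pi,y)=pK-1+p\cdot\begin{cases}\frac1{\ell+1}-y_{C_0}&y\in R_0,\\[2pt] \sigma\big[\alpha_j(\frac u\sigma,\frac z\sigma)+\sum_r\xi_r\alpha_{jr}(\frac u\sigma)\big]&y\in R_j,\ j\ge1.\end{cases}\tag{2}$$
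The unique best robot of type $0$ is the uniform distribution $y^\circ$ on $C_0,\dots,C_\ell$, which earns $pK-1$. The advantage of the best robot of type $j$ over $y^\circ$ has the sign of $h_j(\xi)$.

Finally, the regret of $T_r$ is $0$ at $y^\circ$ and $1$ at $D$. At a robot of type $j\ge1$, it is
$$\sigma\Big(1-\frac1k-\frac{\mathbf 1[r=j]}{2k}\Big)\ge\frac14.\tag{3}$$

### B.2 Its Equilibria

**Part 1.** Take a simulation equilibrium. Bars denote values at $\bar y$.

*No $F$ row is played blindly.* If $F_j$ were played, then $\bar y\in R_j$. The support condition in Claim B.1 would exclude $D$ and all other types. So $F_j$ would have regret $0<c$.

Thus (2) applies, and $y^\circ$ is the only robot of type $0$ that can be used. Row $H_1$ is a best response to both $y^\circ$ and $D$, but has positive regret. Hence some type $j\ge1$ is used, and for this type $h_j(\xi)\ge0$. Since $h_j(0)<0$, some $T_r$ is played blindly.

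This row has regret $c$. By (3), robots other than $y^\circ$ have total probability at most $4c<1/2$. In particular, $y^\circ$ is a best response. Therefore $h_j(\xi)\le0$ for every $j$, with equality if type $j$ is used.

*Every type is used.* Otherwise some $\bar\sigma_j$ is zero. Let $\bar\sigma_i>0$ be the largest of these masses. Then $\bar\sigma\le(k-1)\bar\sigma_i$. Since $\bar y_{C_r}=\bar y_{C_0}$,
$$A_{T_r}\bar y\le\bar\gamma+\frac{2k-1}{2k}\bar\sigma_i-\bar\delta<A_{H_i}\bar y,$$
a contradiction. So $\xi\in\Xi$. By (2), the robots of type $j$ that are used represent maximisers in the definition of $h_j(\xi)$.

**Part 2.** Given $\xi\in\Xi$, let $\pi(\xi)$ be the strategy with $p=1/(1+\|\xi\|_1)$ and $x_{T_r}=p\xi_r$. Put
$$\theta=k-1-\frac1{2k}>\frac k2,\qquad \omega=\frac c\theta.$$
For each $j\ge1$, choose a robot $y^j$ representing a maximiser in $h_j(\xi)$, and give it probability $\omega/\sigma(y^j)$. These probabilities total at most $2k\omega<4c<1/2$. Put the remaining probability on $y^\circ$.

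By (2), all these robots earn $pK-1>0$ and are best responses. By (3), every $T_r$ has regret $\theta\omega=c$. Its payoff is $\bar\gamma+\omega+\omega/(2k)>1/2$. Each $H$ row pays $\bar\gamma+\omega$, each $F$ row pays at most that, and each $X$ row pays at most $\bar\sigma<1/2$. So the profile is an equilibrium with the stated payoffs.

**Part 3.** If $D$ is used, P2's payoff is $0$. Suppose it is not. All $k$ rows $T_r$ are best responses, so all $\bar\sigma_r$ are equal, and they are positive by part 1. The comparison in part 2 shows that every other row is strictly worse. Hence $\pi=\pi(\xi)$, and P2's payoff is (1). ∎

## C Proof of Lemma 3.4 (Reading Digits)

We prove parts 1 and 2 together, with $\lambda=0$ in part 1. Let $t$ be a nearest point of $S$ to $s$, with digits $a_i$. Put $t_0^*=0$ and $t_i^*=f_{i,a_i}(t_{i-1}^*)$. The corresponding point of the digit polytope has $\sum_ie_i=t^2$. Its objective value is
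$$s^2-(s-t)^2+\sum_i\lambda_iv(a_i).\tag{4}$$
It remains to show that no point does better.

Set $s_d=s$ and $s_{i-1}=f_{i,a_i}^{-1}(s_i)$. The maps are isometries, so $|s_i-t_i^*|=|s-t|$. Moreover, $f_{i,a_i}$ maps $\{0,\dots,q^{i-1}-1\}$ into $\{0,\dots,q^i-1\}$. By downward induction, $t_i^*$ is a nearest point to $s_i$ in the latter set.

Fix $i$ and $w\in[0,q^{i-1}-1]$. The points $f_{i,a}(w)$ and $f_{i,a+1}(w)$ are mirror images in $\zeta_a=(a+1)q^{i-1}-\frac12$. Therefore
$$(s_i-f_{i,a+1}(w))^2-(s_i-f_{i,a}(w))^2=4(\zeta_a-s_i)(\zeta_a-f_{i,a}(w)).$$
The last factor is at least $1/2$. Since $t_i^*$ is nearest, $\zeta_a-s_i$ is nonnegative for $a_i\le a\le q-2$ and nonpositive for $a<a_i$. Thus $a_i$ minimises $(s_i-f_{i,a}(w))^2$.

In part 2, we also have $|\zeta_a-s_i|\ge1/4$. Every other digit then increases this squared distance by at least $1/2$, which covers any gain in $\lambda_iv(a)$. In both parts, every digit $a$ satisfies
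$$\begin{aligned}2s_if_{i,a}(w)-\big(f_{i,a}(w)^2-w^2\big)+\lambda_iv(a)&=s_i^2-(s_i-f_{i,a}(w))^2+w^2+\lambda_iv(a)\\&\le s_i^2-(s_{i-1}-w)^2+w^2+\lambda_iv(a_i).\end{aligned}$$
Hence the linear inequality
$$2s_it_i-e_i+\lambda_iv_i\le 2s_{i-1}t_{i-1}+s_i^2-s_{i-1}^2+\lambda_iv(a_i)$$
holds throughout $\Pi_i$. Summing over $i$, with $t_0=0$ and $|s_0|=|s-t|$, bounds the objective by (4).

For part 3(a), describe each $\Pi_i$ by its affine hull and facets. The hull of $2q$ points in $\mathbb R^4$ needs $O(q^4)$ inequalities, found by enumerating subsets of at most four points. If $v\equiv0$, omit the coordinates $v_i$. The dimension is then at most three, and Euler's formula gives $O(q)$ inequalities.

For part 3(b), use the $2q$ convex weights of each $\Pi_i$ as coordinates. It takes $O(d)$ equations to normalise the weights, match consecutive levels and set $u=t_d/N$.

In both descriptions, all coordinates are nonnegative and bounded, so scaling gives $\|z\|_1\le1$. ∎

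## D Proofs for Section 4 (The Number of Equilibria)

We can pad an encoded game to larger dimensions without leaving the scope of Lemma 3.3. To add columns, add coordinates to $z$ and force their sum to be zero by one inequality. To add rows, repeat an inequality.

### D.1 Proof of Theorem 4.1

Take $v\equiv0$ and define
$$\Phi^+(s)=\Phi(s-\tfrac12)+s-\tfrac14=s^2-\operatorname{dist}(s,S+\tfrac12)^2.$$
The equation $\Phi(s)=\Phi^+(s)$ holds exactly at the $2N-1$ points $\frac14,\frac34,\dots,N-\frac34$. Near each of them, both functions are affine and their slopes differ.

For $\kappa\ge2$, put $\Lambda=N^2+d$ and $\Gamma=2\kappa N^2$. Use $2\kappa$ variables, writing $s_b=\xi_{2b-1}/\Gamma^b$ and $w_b=\xi_{2b}$. Impose
$$\Phi(s_b)+w_b-\Lambda=0,\qquad \Phi^+(s_b)+w_b-\Lambda=0\qquad(b=1,\dots,\kappa).\tag{5}$$
Inside each maximum, the coefficient of every variable is affine in $u=t_d/N$. All left-hand sides are negative at $\xi=0$. The solutions are obtained by choosing each $s_b$ among the crossings and setting
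$$w_b=\Lambda-s_b^2+\tfrac1{16}\in(d,\Lambda].$$
So the system is admissible, with $k=\ell=2\kappa$. It has $(2N-1)^\kappa$ solutions, all strictly positive. Near each solution, $h$ is an invertible affine map.

**Claim D.1.** *Distinct solutions have distinct norms $\|\xi\|_1$.*

*Proof.* Their sums $\sum_b\Gamma^bs_b$ differ by $\frac12\sum_b\Gamma^bj_b$, for integers $j_b$ that are not all zero and satisfy $|j_b|<2N\le\Gamma$. This is a nonzero multiple of $\Gamma/2=\kappa N^2$. Their sums $\sum_bw_b$ differ by less than $\kappa N^2$. ∎

By Lemma 3.3, P2's equilibrium payoffs are $0$ and exactly $(2N-1)^\kappa$ positive numbers. Each positive number is attained by a strict Pareto improvement. P2's equilibrium payoff equals the continuous function $\max_{y\in Y}U(\pi,y)$, with $Y$ as in Appendix A. It takes finitely many values, so it is constant on components.

Now choose
$$d=\kappa=\lfloor\nu/C\rfloor,\qquad q=\max\{2,\lfloor\max\{n,m\}/\nu\rfloor\},$$
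where $C$ is a large absolute constant. Use description (a) if $n\ge m$ and description (b) otherwise. The game needs $O(d)$ actions on the shorter side and $O(dq)$ on the longer side, so it can be padded to size $n\times m$. Since
$$\log\beta\le\nu\log\frac{e(n+m)}{\nu}=O(\nu\log q),$$
we have $(2N-1)^\kappa\ge q^{d^2}\ge\beta^{\varepsilon\nu}$ for an absolute $\varepsilon>0$. ∎

### D.2 Proof of Theorem 4.2

Start from the preceding game. Raise each of P1's entries in the $F$ rows by an amount in $(\eta,2\eta)$, and each of her other entries by an amount in $(0,\eta)$. Change each of P2's entries by less than $\eta$. These games form an open set.

Tildes denote perturbed objects. Every $o(1)$ below tends to zero with $\eta$, uniformly over the perturbation and over $c\in(0,1/8)$.

The sets $R_j$ are disjoint and compact, and the $F$ rows are raised more than the others. Hence $R_j\subseteq\tilde R_j$ for small $\eta$. By compactness, every point of $\tilde R_j$ is within $o(1)$ of $R_j$. The $\tilde R_j$ are therefore disjoint, and $\tilde W(y)=\tilde B_{F_j}y$ on $\tilde R_j$. It follows that the continuous functions
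$$\tilde U_j(\pi)=\max_{y\in\tilde R_j}\tilde U(\pi,y)$$
converge uniformly to their unperturbed versions $U_j$.

The two rounds of strict dominance persist, with NE payoffs $o(1)$. Optimal pure commitments still have a type, and give both players at least $1/2-o(1)$. So the perturbed games are dominance-solvable trust games.

Choose disjoint closed balls around the strategies $\pi(\xi)$, $\xi\in\Xi$, in P1's simplex. Make them small enough that, on each ball, $p$ and all $x_{T_r}$ are positive and $U_0(\pi)>K\sum_jx_{F_j}$. Fix one ball $\mathcal N$, with centre $\pi(\xi^*)$. A robot outside all $\tilde R_j$ earns at most $\eta+K\sum_jx_{F_j}$. For small $\eta$, it is not a best response anywhere on $\mathcal N$.

**Claim D.2.** *If $\pi\in\mathcal N$ and $y$ attains $\tilde U_0(\pi)$, then every $T_r$ has zero regret at $y$.*

*Proof.* Let $y'$ put mass $1/(k+2)$ on $C_0$ and the rest on $C_r$. In the perturbed game, $F_0$ is strictly better against $y'$ than every other row except $T_r$.

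Consider the linear function that gives P2's payoff on $R_0$. Its value at $y'$ exceeds $U_0(\pi)$ by at least $p(\frac1{k+1}-\frac1{k+2})$. A positive gap remains after perturbation, uniformly on $\mathcal N$. If $T_r$ were strictly worse than $F_0$ at $y$, a short step towards $y'$ would stay in $\tilde R_0$ and raise P2's payoff. ∎

Consider a meta-strategy supported on $\tilde R_1\cup\dots\cup\tilde R_k$ and on robots as in Claim D.2. Put $\omega_j=\mathbb E[\sigma\,\mathbf 1_{\tilde R_j}]$. We have $\sigma\ge1/2-o(1)$ on $\tilde R_j$ for $j\ge1$. By (3), the regret of $T_r$ is therefore $\sum_j\mathsf M_{rj}\omega_j$, where
$$\mathsf M_{rj}=1-\frac1k-\frac{\mathbf 1[r=j]}{2k}+o(1).$$
Column $j$ of $\mathsf M$ depends only on the conditional distribution on $\tilde R_j$. If that type is unused, take the limiting column. The limiting matrix has row sums $\theta$ and eigenvalues $\theta$ and $-1/(2k)$. Thus $\mathsf M$ is invertible, and all $T_r$ have regret $c$ exactly when $\omega=c\,\mathsf M^{-1}\mathbf 1$. In that case,
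$$\omega_j=(1+o(1))\,c/\theta\qquad\text{for all }j.\tag{6}$$

Under (6), every type $j\ge1$ is used. Their total probability is at most $(2k/\theta+o(1))c<1/2$, so type $0$ is used too. Each $H$ row has regret at least $(k-1-o(1))c/\theta>c$. The same holds for each $F$ row, which is weakly dominated by an $H$ row before perturbation. Each $X$ row has regret at least $1/2-o(1)>c$, from type $0$ alone.

*Existence.* The Poincaré–Miranda theorem [15] says that a continuous map $[-1,1]^k\to\mathbb R^k$ has a zero if each coordinate is negative on the corresponding lower face and positive on the corresponding upper face.

Since $h$ is affine and invertible near $\xi^*$, the conditions $|h_j(\xi)|\le\rho$ define a parallelepiped around $\xi^*$ for a small fixed $\rho>0$. Choose $\rho$ so that $\pi(\cdot)$ maps it into $\mathcal N$. By (2), $U_j-U_0$ has opposite strict signs on the faces $h_j=\pm\rho$. These signs persist after perturbation. Hence $\tilde U_0=\dots=\tilde U_k$ at some $\pi(\xi)\in\mathcal N$.

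Choose one best robot of each type. Weight types $1,\dots,k$ so that $\omega=c\,\mathsf M^{-1}\mathbf 1$, and put the remaining probability on type $0$. By the consequences of (6), this is an equilibrium.

*Separation.* In any equilibrium with $\pi\in\mathcal N$, all $T_r$ have regret $c$, so (6) applies. No other row is played blindly, and all types are used. Thus $\pi=\pi(\xi)$ for some $\xi$, and $\tilde U_0(\pi)=\dots=\tilde U_k(\pi)$.

By (2), every limit point of such strategies as $\eta\to0$ has odds in $\Xi$, and so equals the centre of $\mathcal N$. For small $\eta$, no equilibrium therefore has $\pi$ on the relative boundary of $\mathcal N$. Equilibria belonging to different balls lie in different components.

P2's payoffs in these equilibria approach the distinct positive values (1). P1's payoffs equal $\mathbb E\tilde V-c\ge3/8-o(1)$. There are finitely many balls, so a single $\eta$ works for all of them. ∎

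### D.3 Proof of Theorem 4.3

Use (5) with $\kappa=2$ and description (a). The game has $2d+13$ columns and $O(dq)$ rows.

For each $\xi\in\Xi$, a faithful subgame contains an NE of the whole game in which P2 receives (1). By Lemma 3.3 and Claim D.1, its odds vector is $\xi$. By Appendix B.2, it uses a robot of type $1$ that represents a maximiser for $\Phi(s_1)$.

For any such maximiser, $2t_d$ is a subgradient of $\Phi$ at $s_1$. The function is affine near $s_1$, with slope twice the nearest integer. So $t_d$ is that integer. All $q^d$ elements of $S$ occur as $\xi$ varies, and the subgame must contain at least $q^d$ robots.

For fixed $m$, take $d=\lfloor(m-13)/2\rfloor$ and $q=\Theta(n)$. For square games, take $q=2$ and $d=\Theta(n)$. Pad in both cases. ∎

## E Proof of Theorem 5.1 (Computational Results)

Scaling P1's payoffs scales the relevant costs, so we may assume $c<1/8$.

The standard reduction from 3-SAT to Subset Sum uses two items per variable and two per clause. By the sparsification lemma [16], ETH therefore gives a $\delta>0$ such that Subset Sum with $M$ items and $O(M)$-bit numbers cannot be solved in time $O(2^{\delta M})$.

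**An intermediate problem.** We are given a nonnegative integer table $v$ of size $q$, nonnegative integers $\lambda_{bi}$ for $1\le b,i\le d$, and a target $\tau>0$. We ask whether some digits $a_{bi}$ satisfy
$$\sum_{b,i}\lambda_{bi}\,v(a_{bi})=\tau.\tag{7}$$

Choose a rational $\rho>0$ with $\rho\lambda_{bi}v(a)\le1/2$ for all $b,i,a$. Put $\Lambda=N^2+d$ and $\lambda_b=(\lambda_{b1},\dots,\lambda_{bd})$. Use the $3d$ variables $s_b,w_b,w_b'$ and the following $3d+1$ equations:
$$\Phi(s_b)+w_b-\Lambda=0,\qquad\Phi^+(s_b)+w_b-\Lambda=0,\qquad\Phi_{\rho\lambda_b}(s_b)+w_b'-\Lambda=0,$$
$$\sum_b(w_b-w_b')-\rho\tau=0.$$
All left-hand sides are negative at the origin, since $\Phi_{\rho\lambda_b}(0)\le d/2$.

As in (5), the first two equations place $s_b$ at distance $1/4$ from an element of $S$. Every element is possible, and $w_b\in(d,\Lambda]$. Let $a_{bi}$ be the digits of this element. By Lemma 3.4, the third equation says
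$$w_b'=w_b-\rho\sum_i\lambda_{bi}v(a_{bi}),$$
and this value is positive. The last equation is then (7).

The system is thus admissible, and solvable exactly when (7) is. Its solutions have norm at most $3d\Lambda$, so we apply Lemma 3.3 with $K=3d\Lambda+2$.

If (7) is solvable, simulation equilibria exist and simulation helps. Otherwise, for every cost below $1/8$, all NE have $p=0$ and payoffs $(0,0)$. The reduction takes time polynomial in the size of the intermediate instance.

**Part 1.** Take $q=2$, $v(a)=a$ and $d=\lceil\sqrt M\rceil$. Let the $\lambda_{bi}$ be the item weights, padded with zeros. Then (7) is the given Subset Sum instance. After padding, the game is square with $n=O(\sqrt M)$ and $L=\operatorname{poly}(M)$. A $2^{o(n^2)}\operatorname{poly}(L)$ algorithm would solve Subset Sum in time $2^{o(M)}$.

**Part 2.** Fix a large constant $d$. Split the items into $d^2$ groups of size at most $\lceil M/d^2\rceil$. Let $\tau_0$ be the original target, and choose an integer $R$ exceeding both $\tau_0$ and $d^2$ times the total weight.

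For each group $j=0,\dots,d^2-1$ and each subset of that group, put the subset's weight plus $R(d^2+1)^j$ in the table. Set all $\lambda_{bi}=1$ and
$$\tau=\tau_0+R\sum_j(d^2+1)^j.$$
By uniqueness of division by $R$ and of expansion in base $d^2+1$, a sum of $d^2$ entries equals $\tau$ exactly when it uses each group once and the chosen subsets have total weight $\tau_0$.

Here $q\le d^22^{\lceil M/d^2\rceil}$. Description (a) gives $O(d)$ columns and $O(dq^4)$ rows. Description (b) gives $O(d)$ rows and $O(dq)$ columns. An algorithm with either running time in part 2 would therefore solve Subset Sum in time
$$2^{M\,(o(d^2)+O(1))/d^2}\operatorname{poly}(M),$$
up to a factor depending only on $d$. For sufficiently large $d$, this is $O(2^{\delta M})$, contradicting ETH. ∎
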